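\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\step}{\mathbf 1_{\{t>0\}}}

\title{\textbf{Post Hoc Attribution to Many Blocks under Stationarity Alone:\\ The Sharp Threshold for Exact Recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a change-point has been located in a multivariate time series, one wants to know which of $L$ blocks of coordinates took part in it. Existing procedures with finite-sample error control require independent observations. We only assume that the unaffected blocks are stationary. We give a procedure that controls the family-wise error rate in finite samples, with no correction for $L$ when these blocks are jointly stationary, and we show that its power is optimal, constant included. With $N$ observations on each side, finding all of $s$ changed blocks with probability $1-\beta$ at level $\alpha$ requires, as $\alpha,\beta\to0$, a signal-to-noise ratio
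\[
N\Delta^2/\sigma^2\sim A+B+\sqrt{A^2+B^2},\qquad A=2\log L,\quad B=\frac{4g}{\alpha}\log\frac s\beta ,
\]
where $g$ is the number of jointly stationary groups formed by the unaffected blocks. Thus arbitrary serial dependence costs nothing to first order in high dimension, whereas the threshold becomes linear in $L$ if the dependence between unaffected blocks may also change. We also prove that the changed blocks are recovered consistently for ergodic regimes, where the presence of a change cannot be tested.
\end{abstract}

\section{Introduction}

Change-point algorithms such as kernel change-point detection \cite{ACH,GA} estimate the times at which the distribution of a series changes. For multivariate data this leaves open the question on which decisions usually depend: which sensors, regions or assets were affected? Answering it is a \emph{post hoc} inference problem, because the data that located the change are used again to attribute it.

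Most work on inference after detection asks whether a detected change is real \cite{JFW}, or estimates the support of a Gaussian mean shift \cite{CWS}. Ouerfelli, Arlot, Bleakley and Pamphile \cite{OABP} formulated the nonparametric attribution problem. If the detector is accurate with probability $1-\alpha_0$, their grid-based and hold-out tests have family-wise error rate (FWER) at most $\alpha_0+L\alpha_1$ over $L$ blocks, where $\alpha_1$ is the level of each two-sample test. They leave open guarantees on power and the identification of coordinates in high dimension. Peng et al.\ \cite{ARM} subsequently obtained finite-sample FWER control over many coordinates by scanning rank statistics over the splits. Both papers assume independent observations, and \cite{ARM} lists this first among its limitations. The assumption matters in practice. In the real-data example of \cite{OABP}, the unaffected block is the periodic cycle of a refrigerator, which is naturally modeled as stationary but neither independent nor mixing.

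For dependent data, simultaneous coordinate-wise tests are available under weak dependence conditions \cite{Jirak,BD}. Without such conditions the outlook seems poor. One cannot decide whether two stationary ergodic samples have the same law \cite{Ryabko}, so ergodic change-points can be located but not counted \cite{KR16}. Attribution appears to require exactly such a decision for every block.

However, attribution comes with a date. A stationary block can imitate a change, but it is unlikely to do so at a prescribed time. For one hypothesis this is the principle of the shift test of Harris \cite{Harris}, see also \cite{YS}, and of bounds on the location of the maximum of a stationary process \cite{SS}. End-of-sample tests \cite{Andrews,CWZ} use related ideas. Shift $p$-values are never smaller than about $1/N$ when $N$ observations are available on each side, so a Bonferroni correction rejects nothing once $L>\alpha N$. Sharp thresholds for support recovery are known when the null distribution of each statistic is given \cite{BNST,GS}. We know of no counterpart when the null contains all stationary processes.

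This paper provides one. First, we introduce the aligned-peak test (APT), which combines shift $p$-values without dividing the level. Its FWER is at most $\alpha_0+g\alpha_1$ whenever the unaffected blocks split into $g$ jointly stationary groups (Theorem~\ref{thm:level}). The groups need not be known. Second, and this is our main result, we show that the signal-to-noise ratio needed for exact recovery is
\begin{equation}\label{eq:rho}
\rho^\star:=A+B+\sqrt{A^2+B^2},\qquad A:=2\log L,\qquad B:=\frac{4g}{\alpha}\log\frac s\beta .
\end{equation}
APT succeeds above $\rho^\star$ for general kernels and dependent sub-Gaussian noise, without knowing the noise level or the jump sizes (Theorem~\ref{thm:upper}). Below $\rho^\star$ every valid procedure fails on Gaussian mean shifts, even if it is told the change-point (Theorem~\ref{thm:lower}). Third, for a fixed number of blocks, APT recovers the changed ones with probability tending to one under ergodicity alone (Theorem~\ref{thm:ergodic}).

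\paragraph{Outline.} Section~\ref{sec:background} sets out the model. Section~\ref{sec:methods} describes the procedure and proves its error control. Section~\ref{sec:power} evaluates its power; this evaluation is theoretical and we report no simulations. Section~\ref{sec:conclusion} discusses what remains open, and the appendix proves the technical lemmas.

\section{Background}\label{sec:background}

\subsection{Definition of parameters}

We observe $X_1,\dots,X_n$. For $\ell\in\ii1L$, block $\ell$ is the series $Z^\ell_t:=\phi_\ell(X_t)$, where $\phi_\ell$ is a measurable map, typically a projection onto some coordinates. Blocks may overlap. Each block has a kernel whose measurable feature map takes values in a separable real Hilbert space, and $Y^\ell_t$ denotes the feature of $Z^\ell_t$. The distance between two averages of features is the empirical maximum mean discrepancy (MMD) \cite{Gretton}. For a real block with the linear kernel, $Y_t^\ell=Z_t^\ell$.

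We study one true change-point $\tau^\star$, which is deterministic, through the window
\[
W:=\ii{\tau^\star-N+1}{\tau^\star+N}\subseteq\ii1n .
\]
The user chooses $N$ as a lower bound on the lengths of the two adjacent segments.

\subsection{Assumption on the detection step}

\begin{assumption}[Localization]\label{as:loc}
The detector provides $\hat\tau$ such that $\PP(|\hat\tau-\tau^\star|\le\delta)\ge1-\alpha_0$, for a known integer $\delta\geq 0$.
\end{assumption}

This is the localization assumption of \cite{OABP}, restricted to one change-point. The estimate may depend on all the data, and the estimated number of change-points may be wrong.

\begin{remark}[Information on the date is necessary]\label{rem:date}
Alternate runs of $n$ independent draws from $P$ with runs of $n$ independent draws from $Q$, and start at a uniform phase. The resulting process is stationary. Its first $n$ values have the law of a series with at most one change, at a uniform position in $\ii0{n-1}$ and in a random direction. Any test of level $\alpha$ under all stationary laws therefore has average power at most $\alpha$ over positions and directions, however far apart $P$ and $Q$ are. In particular, scanning a block over all splits cannot be made both valid and powerful.
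\end{remark}

\subsection{Post hoc attribution under stationarity}

A set $J\subseteq\ii1L$ is \emph{stationary} if $(Z^\ell_t)_{\ell\in J,\,t\in W}$ has the law of a stretch of a strictly stationary process indexed by $\mathbb Z$. Block $\ell$ is \emph{unchanged} if $\{\ell\}$ is stationary. For independent observations, identically distributed within each segment, this is the null hypothesis of \cite{OABP}. In general it says that the block runs through $\tau^\star$ undisturbed. A block whose dynamics are altered or restarted at $\tau^\star$ need not be unchanged.

Two unchanged blocks need not form a stationary set, since the dependence between them may change at $\tau^\star$. This possibility, pointed out in \cite{OABP}, will have a large effect on power. We measure it by an integer $g\ge1$. A procedure returning $\hA\subseteq\ii1L$ is \emph{$(g,\alpha)$-valid} if
\[
\PP\bigl(\hA\cap(J_1\cup\dots\cup J_g)\ne\varnothing\bigr)\le\alpha
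\]
for every law of the data and all stationary sets $J_1,\dots,J_g$. The case $g=1$ is FWER control when the unchanged blocks are jointly stationary, the analogue of the condition for the joint permutation test of \cite{ARM}. The case $g=L$ is FWER control with no joint assumption.

\section{Methods (post hoc procedure)}\label{sec:methods}

\subsection{Method description}

Put $H:=N-2\delta$. Choose a number of shifts $K\in\ii1{H-1}$ and a constant $\lambda>1$, and put $h:=H-K$. Write $\operatorname{av}_\ell(i,j)$ for the average of $Y^\ell_{i+1},\dots,Y^\ell_j$. We use a tapered version of the moving-sum contrast \cite{EK},
\[
C_\ell(t):=\frac{2}{h(h+1)}\sum_{i=1}^h(h+1-i)\bigl(Y^\ell_{t+i}-Y^\ell_{t+1-i}\bigr),\qquad G_\ell(t):=\|C_\ell(t)\|,
\]
and two empirical MMDs,
\[
D^-_\ell(t):=\|\operatorname{av}_\ell(t,t+h)-\operatorname{av}_\ell(t-H,t)\|,\qquad
D^+_\ell(t):=\|\operatorname{av}_\ell(t,t+H)-\operatorname{av}_\ell(t-h,t)\| .
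\]
All three estimate the size of a jump at $t$. The tapered contrast dates a jump precisely, while the two MMDs use more data and keep pure noise small. The \emph{score} of block $\ell$ is
\[
S_\ell(t):=\min\{G_\ell(t),\ \lambda D_\ell^-(t),\ \lambda D_\ell^+(t)\}.
\]
The score at $t+u$ cannot be computed from the observations in $\ii{t-H+1}{t+H}$, so we drop the term that leaves this interval. Set $R_\ell(t,0):=S_\ell(t)$ and
\[
R_\ell(t,u):=\begin{cases}\min\{G_\ell(t+u),\lambda D^-_\ell(t+u)\}&\text{if }0<u\le K,\\ \min\{G_\ell(t+u),\lambda D^+_\ell(t+u)\}&\text{if }-K\le u<0.\end{cases}
\]
These quantities use only that interval, and
\begin{equation}\label{eq:sandwich}
S_\ell(t+u)\le R_\ell(t,u)\le G_\ell(t+u).
\end{equation}
The shift $p$-value and the \emph{peak} of block $\ell$ are
\[
p_\ell(t):=\frac{\#\{|u|\le K: R_\ell(t,u)\ge S_\ell(t)\}}{K+1},\qquad \overline S_\ell(t):=\max_{|u|\le K}R_\ell(t,u).
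\]
A block is \emph{aligned} at $t$ if its $p$-value is at most $\alpha_1$. We select a block when every block whose peak reaches its score, itself included, is aligned:
\begin{equation}\label{eq:rule}
\cA(t):=\bigl\{\ell:\ p_k(t)\le\alpha_1\text{ for all $k$ such that }\overline S_k(t)\ge S_\ell(t)\bigr\}.
\end{equation}
We set $\cA(t):=\varnothing$ if $\ii{t-H+1}{t+H}\not\subseteq\ii1n$.

\begin{algorithm}[ht]
\caption{Aligned-peak test (APT)}\label{algo}
\textbf{Input:} the series, $\hat\tau$, $\delta$, $N$, $K$, $\lambda$, level $\alpha_1$.\\
\textbf{Output:} a set of blocks.
\begin{enumerate}
\item For each $t\in\ii{\hat\tau-\delta}{\hat\tau+\delta}$ and each block, compute $S_\ell(t)$, $\overline S_\ell(t)$ and $p_\ell(t)$.
\item Form $\cA(t)$ by \eqref{eq:rule}.
\item Return $\hA:=\bigcap_{|t-\hat\tau|\le\delta}\cA(t)$.
\end{enumerate}
\end{algorithm}

The intersection in Algorithm~\ref{algo} is taken from the grid-based test of \cite{OABP} and goes back to \cite{BB}. Rule \eqref{eq:rule} is in the spirit of testing hypotheses in a data-driven order \cite{KL}, although its validity has a different source.

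\subsection{Theoretical analysis}

\begin{theorem}\label{thm:level}
The procedure $\cA(\tau^\star)$ is $(g,g\alpha_1)$-valid for every $g$. Consequently, under Assumption~\ref{as:loc}, for all stationary sets $J_1,\dots,J_g$,
\[
\PP\bigl(\hA\cap(J_1\cup\dots\cup J_g)\neq\varnothing\bigr)\le\alpha_0+g\alpha_1 .
\]
\end{theorem}

\begin{proof}
If $|\hat\tau-\tau^\star|\le\delta$ then $\hA\subseteq\cA(\tau^\star)$. By a union bound it suffices to show that $\PP(\cA(\tau^\star)\cap J\ne\varnothing)\le\alpha_1$ for one stationary set $J$.

Call $(t,\ell)$ \emph{admissible} if $\ell\in J$ and $p_k(t)\le\alpha_1$ for all $k\in J$ with $\overline S_k(t)\ge S_\ell(t)$. Let $F_t$ be the event that some pair $(t,\ell)$ is admissible. Then $\{\cA(\tau^\star)\cap J\neq\varnothing\}\subseteq F_{\tau^\star}$, and $F_{\tau^\star}$ depends only on the blocks of $J$ on $W$. We may thus compute its probability under a stationary process on $\mathbb Z$, for which $\PP(F_t)$ does not depend on $t$.

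Let $\mathcal T$ be the set of $t\in\ii0K$ at which $F_t$ occurs, and suppose it is nonempty. Among the admissible pairs with $t\in\mathcal T$, let $(t_0,\ell_0)$ have the largest score. For any such pair $(t,\ell)$, \eqref{eq:sandwich} gives
\[
\overline S_{\ell_0}(t)\ge R_{\ell_0}(t,t_0-t)\ge S_{\ell_0}(t_0)\ge S_\ell(t).
\]
Hence the single block $\ell_0$ is aligned at every $t\in\mathcal T$. We finish with the counting argument of \cite{Harris}. Let $t_1$ minimize $S_{\ell_0}$ over $\mathcal T$. Then $R_{\ell_0}(t_1,t-t_1)\ge S_{\ell_0}(t)\ge S_{\ell_0}(t_1)$ for all $t\in\mathcal T$, so
\[
|\mathcal T|\le(K+1)\,p_{\ell_0}(t_1)\le(K+1)\alpha_1 .
\]
Since $\mathbb E|\mathcal T|=(K+1)\PP(F_{\tau^\star})$, the result follows.
\end{proof}

\begin{remark}[What is used]
The proof needs only the stationarity of the statistics $G_\ell$ and $D^\pm_\ell$, jointly over $\ell\in J$. For the linear kernel and for translation-invariant kernels these are functions of the increments of the blocks. The bound then also covers blocks with stationary increments, such as random walks and linear trends.
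\end{remark}

\section{Evaluation of the power}\label{sec:power}

\subsection{General setting}

We shift time so that $\tau^\star=0$ and write
\begin{equation}\label{eq:model}
Y^\ell_t=\mu_\ell+\theta_\ell\step+\varepsilon^\ell_t\qquad(t\in W),\qquad\cA^\star:=\{\ell:\theta_\ell\ne0\}.
\end{equation}
For centered noise, $\|\theta_\ell\|$ is the MMD between the two regimes of block $\ell$. For $\omega\in\mathbb R^W$, let $\varepsilon^\ell(\omega):=\sum_t\omega_t\varepsilon_t^\ell$.

\begin{assumption}[Signal and noise]\label{as:noise}
We have $|\cA^\star|\le s$ and $\|\theta_\ell\|\ge\Delta$ on $\cA^\star$. For a fixed constant $b$, every block $\ell$, every unit vector $\omega$ and every $r\ge0$,
\[
\PP\bigl(\|\varepsilon^\ell(\omega)\|>\sigma(b+r)\bigr)\le e^{-r^2/2}.
\]
\end{assumption}

The dependence between blocks is unrestricted. The noise condition holds with $b=1$ for centered real Gaussian noise whose covariance matrix in time has operator norm at most $\sigma^2$. By McDiarmid's inequality, it holds with $\sigma^2=1/2$ and $b=\sqrt2$ for independent observations and the Gaussian kernel, which is the setting of \cite{OABP}. It is used for power only. The signal-to-noise ratio is $\rho:=N\Delta^2/\sigma^2$.

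\begin{assumption}[Asymptotic regime]\label{as:regime}
We consider a sequence of problems in which $\alpha\to0$ and $\beta\to0$. With $\alpha_1:=\alpha/g$, we have $\alpha_1N\to\infty$ and $\delta=o(\alpha_1N)$. The integers $g\ge1$ and $1\le s\le L$ may otherwise vary freely.
\end{assumption}

The threshold \eqref{eq:rho} is the larger root of $\rho^2-2(A+B)\rho+2AB=0$. It follows that
\begin{equation}\label{eq:var}
\rho^\star=\inf_{0<x<1}\max\Bigl\{\frac{2B}{x},\ A\,\frac{2-x}{1-x}\Bigr\},
\end{equation}
and that both terms equal $\rho^\star$ at $x=2B/\rho^\star$ when $A>0$. Here $x$ will be the fraction of the window spent on shifts. More shifts give finer $p$-values, but leave less data to tell a changed block from the noisiest of the $L$ others.

\subsection{Power of the aligned-peak test}

We omit the block index when one block is considered.

\begin{lemma}\label{lem:shape}
Let $q:=\frac{2(2h+1)}{h(h+1)}\le\frac4h$, and let $\overline Y_t$ be the average of $Y_{t-h},\dots,Y_{t+h}$.
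\begin{enumerate}
\item We have $C(t)-C(t-1)=-q(Y_t-\overline Y_t)$.
\item Under \eqref{eq:model}, $C(t)=a(t)\theta+\xi(t)$, where $\xi$ is the contrast of the noise, $a(t)=0$ for $|t|\ge h$, and
\[
1-a(t)=\frac{q|t|}2\Bigl(1-\frac{|t|}{2h+1}\Bigr)\in\Bigl[\frac{|t|}h,\frac{2|t|}h\Bigr]\qquad(|t|\le h).
\]
\item For any set $I$ of $k$ times and any signs, the coefficient vector of $\sum_{i\in I}\pm(Y_i-\overline Y_i)$ has Euclidean norm at most $\sqrt k\,\min\{2,\,1+\sqrt{k/(2h+1)}\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:max}
Suppose that Assumption~\ref{as:noise} holds with $\sigma=1$. Let $I\subseteq\mathbb Z^2$ lie in a square of side $k$, and let $(\omega_i)_{i\in I}$ satisfy $\|\omega_i\|^2\le v$ and $\|\omega_i-\omega_j\|^2\le\Gamma v\,|i-j|_1/k$. For each $\eta\in(0,1)$ there is $c=c(\eta,\Gamma,b)$ such that
\[
\PP\Bigl(\max_{i\in I}\|\varepsilon(\omega_i)\|\ge z\Bigr)\le c\exp\Bigl(-\frac{(1-\eta)z^2}{2v}\Bigr)\qquad(z\ge0).
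\]
\end{lemma}

See Appendices~\ref{app:shape} and~\ref{app:max} for the proofs.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:loc}--\ref{as:regime} hold. Fix $x\in(0,1)$, $\lambda>1$ and $\gamma>0$, and run APT with $\alpha_1=\alpha/g$ and $K=\lfloor xH\rfloor$. If
\begin{equation}\label{eq:suff}
\rho\ge(1+\gamma)\max\Bigl\{\frac{2B}x,\ \lambda^2A\,\frac{2-x}{1-x}\Bigr\},
\end{equation}
then eventually $\PP(\cA^\star\not\subseteq\hA)\le\alpha_0+\beta$. If the other blocks are covered by $g$ stationary sets disjoint from $\cA^\star$, then eventually $\PP(\hA\ne\cA^\star)\le\alpha_0+\alpha+\beta$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. We show that, outside an event of probability $o(\beta)$, we have $\cA^\star\subseteq\cA(t)$ for all $|t|\le2\delta$. Both claims then follow from Assumption~\ref{as:loc} and Theorem~\ref{thm:level}.

Let $y:=\log(s/\beta)\to\infty$ and $m:=\lfloor\alpha_1(K+1)\rfloor\sim\alpha_1xN$. We have $h\sim(1-x)N$ and $\delta=o(m)$. By \eqref{eq:suff},
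\begin{equation}\label{eq:m}
m\Delta^2/8\ge(1+\gamma+o(1))\,y,\qquad \rho/y\to\infty .
\end{equation}
Fix $\eta\in(0,x)$, small enough in terms of $\gamma$ and $\lambda$ for the requirements below. The letters $c,c'$ denote positive constants depending only on $x,\lambda,\gamma,\eta,b$. Statistics are considered at all times at which they use only data in $W$.

\medskip\noindent\textbf{(1) Blocks outside $\cA^\star$ have low peaks.}
The coefficient vectors of $D^\pm(t)$ have squared norm
\[
v:=\frac1H+\frac1h\sim\frac{2-x}{(1-x)N}.
\]
A shift by $j$ alters at most $3j$ coefficients, each by at most $2/h$, so Lemma~\ref{lem:max} applies with $k=2N$ and bounded $\Gamma$. Put $z:=\Delta^2/(2\lambda^2v)$. By \eqref{eq:suff}, $z\ge(1+\gamma+o(1))\log L$ and $z/y\to\infty$. Require $(1-\eta)^3(1+\gamma)>1$. The probability that $\lambda D_k^\pm(t)\ge(1-\eta)\Delta$ for some $k\notin\cA^\star$ and some $t$ is then at most
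\[
cLe^{-(1-\eta)^3z}\le ce^{-c'z}=o(\beta).
\]
Otherwise $\overline S_k(t)<(1-\eta)\Delta$ for all $k\notin\cA^\star$ and $|t|\le2\delta$.

It now suffices to prove the following for each block of $\cA^\star$: outside an event of probability $o(\beta/s)=o(e^{-y})$, we have $S(t)\ge(1-\eta)\Delta$ and $p(t)\le\alpha_1$ for all $|t|\le2\delta$.

\medskip\noindent\textbf{(2) A changed block has a high score.}
The coefficient vector of $C(t)$ has squared norm at most $8/h$. By Lemma~\ref{lem:shape}, that of $C(t)-C(t')$ has squared norm at most $64|t-t'|/h^2$. So by Lemma~\ref{lem:max}, outside an event of probability $ce^{-c'\rho}=o(e^{-y})$, the noise parts of $C(t)$ and of the contrasts defining $D^\pm(t)$ all have norm at most $\eta\Delta/4$. For $|t|\le2\delta$ their signal parts are $(1-o(1))\theta$. Hence $G(t)$ and $D^\pm(t)$ lie within $\eta\|\theta\|$ of $\|\theta\|$. Requiring $\lambda(1-\eta)>1+\eta$, we get
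\[
S(t)=G(t)\ge(1-\eta)\Delta\qquad(|t|\le2\delta).
\]

\noindent\textbf{(3) Control of the noise near the change.}
Let $\zeta(u):=(\xi(u)-\xi(0))/q$. We claim that, outside an event of probability $o(e^{-y})$,
\begin{align}
\|\zeta(-i)+\zeta(j)\|&\le(1-8\eta)\max(i+j,m)\,\Delta/2&&(0\le i,j\le\eta h),\label{eq:z1}\\
\|\zeta(u)\|&\le\eta m\Delta/8&&(|u|\le2\delta).\label{eq:z2}
\end{align}
By Lemma~\ref{lem:shape}, the coefficient vector of $\zeta(-i)+\zeta(j)$ has squared norm at most $(1+\sqrt\eta)^2(i+j)$, and its squared increments are at most $8(|i-i'|+|j-j'|)$. For each integer $r\ge0$, apply Lemma~\ref{lem:max} to the pairs with
\[
m(1+\eta)^r\le\max(i+j,m)<m(1+\eta)^{r+1}.
\]
This bounds the probability that \eqref{eq:z1} fails by
\[
c\sum_{r\ge0}\exp\Bigl(-\chi(1+\eta)^r\frac{m\Delta^2}8\Bigr),\qquad\chi:=\frac{(1-\eta)(1-8\eta)^2}{(1+\eta)(1+\sqrt\eta)^2}.
\]
We require $\chi(1+\gamma)>1$, and the sum is $o(e^{-y})$ by \eqref{eq:m}. Inequality \eqref{eq:z2} is trivial if $\delta=0$. Otherwise Lemma~\ref{lem:max} with $v=8\delta$ bounds its failure probability by $c\exp(-c'm^2\Delta^2/\delta)=o(e^{-y})$.

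\medskip\noindent\textbf{(4) A changed block is aligned.}
Work on the events of Steps 2 and 3. Let $t_0$ minimize $G$ on $\ii{-2\delta}{2\delta}$, and let
\[
\mathcal U:=\{|u|\le N-h:\ G(u)\ge G(t_0)\}.
\]
By \eqref{eq:sandwich} and Step 2, $p(t)\le|\mathcal U|/(K+1)$ for $|t|\le2\delta$. Since $0\in\mathcal U$, we may write $\min\mathcal U=-i$ and $\max\mathcal U=j$ with $i,j\ge0$. It suffices to show that $i+j<m$.

For $u\in\mathcal U$, Step 2 gives $1-a(u)\le\eta/2+o(1)$. Hence $|u|\le\eta h$ and $\|C(u)-\theta\|\le\eta\|\theta\|$. Let $e:=\theta/\|\theta\|$. On the ball of center $\theta$ and radius $\eta\|\theta\|$, the map $z\mapsto\|z\|-\langle e,z\rangle$ has gradient $z/\|z\|-e$, of norm at most $2\eta$. Therefore
\[
0\le G(u)-G(t_0)\le\langle e,C(u)-C(0)\rangle+2\eta\|C(u)-C(0)\|+\|C(t_0)-C(0)\|.
\]
Add these inequalities for $u=-i$ and $u=j$, divide by $q$, and use Lemma~\ref{lem:shape}:
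\[
(1-3\eta)\frac{(i+j)\|\theta\|}2\le\|\zeta(-i)+\zeta(j)\|+2\eta\bigl(\|\zeta(-i)\|+\|\zeta(j)\|\bigr)+2\|\zeta(t_0)\|+2\delta\|\theta\| .
\]
Suppose that $i+j\ge m$. Apply \eqref{eq:z1} to the pairs $(i,j)$, $(i,0)$ and $(0,j)$, together with \eqref{eq:z2} and $\delta=o(m)$. We obtain
\[
1-3\eta\le(1+4\eta)(1-8\eta)+\eta/2+o(1),
\]
which is eventually false.
\end{proof}

\subsection{Oracle benchmark: a matching lower bound}

We now compare APT with all procedures, possibly randomized, that observe the window $W$ and know $\tau^\star$, $\sigma$, $\Delta$ and $s$. Blocks are real and the kernel is linear. Let $\mathcal G$ be the class of laws \eqref{eq:model} with independent $\mathcal N(0,\sigma^2)$ noise, arbitrary levels $\mu_\ell$, and exactly $s$ nonzero jumps, each equal to $\pm\Delta$.

The least favorable null is a relay of periodic blocks that take turns to switch level, one every $T$ steps. Each switch pauses at mid-height for $w$ steps, so that it passes for a true change at $w+1$ different dates. At those dates the other members of the relay are too far off-center to stand out from the $L$ noisy blocks. The next two lemmas make this precise.

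\begin{lemma}\label{lem:relay}
Let $w,T,M$ be positive integers such that either (i) $M=1$ and $T=N+w$, or (ii) $w<T<N$ and $MT\ge4N+2w$. There is a $2MT$-periodic function $f:\mathbb Z\to\mathbb R$ with the following property. Whenever $U\bmod T\in\ii0w$, the $M$ vectors $(f(t+U-jT))_{t\in W}$, $0\le j<M$, are equal to
\[
\Delta\step+d_0,\quad d_1,\ \dots,\ d_{M-1},
\]
up to order, signs and additive constants in $[-\Delta,\Delta]$, where
\[
\|d_0\|^2=\frac{w\Delta^2}4,\qquad\|d_i\|^2\le\Delta^2\Bigl(\frac{N(N-T)}{2N-T}+w\Bigr)\quad(i\ge1).
\]
\end{lemma}

\begin{lemma}\label{lem:plant}
Fix $M\geq1$ and $\gamma'>0$, and let $\beta\to0$. Let $\PP$ be the law of a deterministic array plus independent standard Gaussian noise, and let $I_0,\dots,I_{M-1}$ be disjoint nonempty sets of blocks. Let $\QQ$ be obtained by adding $d_i\in\mathbb R^W$ to a uniformly chosen block of $I_i$, independently for each $i$. Suppose that
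\[
\tfrac12\|d_0\|^2\le(1-\gamma')\log(|I_0|/\beta),
\]
and that $|I_i|\to\infty$ and $\frac12\|d_i\|^2\le(1-\gamma')\log|I_i|$ for $i\ge1$. Then $\PP(F)\le\beta$ implies $\QQ(F)\to0$, for events $F$ that may involve independent randomization.
\end{lemma}

See Appendices~\ref{app:relay} and~\ref{app:plant} for the proofs.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:regime} holds, that $g\le L-s+1$, and that $\rho\le(1-\gamma)\rho^\star$ for a fixed $\gamma\in(0,1)$. Then, eventually, every $(g,\alpha)$-valid procedure satisfies $\PP(\cA^\star\not\subseteq\hA)>\beta$ for some law in $\mathcal G$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. Suppose that, along a subsequence, there are valid procedures with $\PP(\cA^\star\not\subseteq\hA)\le\beta$ on $\mathcal G$. Passing to a further subsequence, assume that $A/B\to\kappa\in[0,\infty]$. If $\kappa>0$, then $L\to\infty$, and both $g$ and $\log s$ are $o(\log L)$, because $\alpha\to0$.

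\medskip\noindent\textbf{(1) The case $\kappa=\infty$.}
Here $\rho^\star\sim4\log L$. Let $\PP$ have a jump $\Delta$ in blocks $1,\dots,s-1$ and pure noise in the blocks of $I_0:=\ii sL$, which form a stationary set. The event $F:=\{\hA\cap I_0\neq\varnothing\}$ has $\PP(F)\le\alpha$. The vector $d_0:=\Delta(\step-\frac12)$ satisfies $\frac12\|d_0\|^2=\rho/4\le(1-\gamma+o(1))\log|I_0|$. Lemma~\ref{lem:plant}, with $\alpha$ in place of $\beta$, gives $\QQ(F)\to0$. But $\QQ$ is a mixture of laws in $\mathcal G$, so $\QQ(F)\ge1-\beta$, a contradiction. From now on $\kappa<\infty$.

\medskip\noindent\textbf{(2) Symmetrization.}
Before running the procedure, relabel the blocks uniformly at random, multiply each by a random sign, and add to each an independent $\mathcal N(0,LN^2\Delta^2)$ constant. Undo the relabeling in the output. These operations preserve stationarity and the class $\mathcal G$, hence validity and power. The new procedure is, in law, equivariant under relabeling and invariant under sign changes. Adding constants in $[-\Delta,\Delta]$ to the blocks changes the law of its output by at most $1/N$ in total variation.

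\medskip\noindent\textbf{(3) Choice of the relay.}
If $\kappa=0$, then $\rho^\star\sim2B$, and we take
\[
M=1,\qquad w=\lfloor(1+\gamma)\alpha_1N\rfloor,\qquad T=N+w .
\]
If $\kappa>0$, let $x:=\lim2B/\rho^\star\in(0,1)$, and take
\[
M=\lceil5/x\rceil,\qquad T=\lfloor xN\rfloor,\qquad w=\lfloor(1+\gamma)\alpha_1T\rfloor .
\]
In both cases, eventually, Lemma~\ref{lem:relay} applies and $gM+s-1\le L$. Moreover
\[
\pi:=\frac{w+1}T\sim(1+\gamma)\frac\alpha g,\qquad\tfrac12\|d_0\|^2=\frac{w\Delta^2}8\le(1-\gamma^2+o(1))\log\frac s\beta .
\]
When $\kappa>0$, the equality case in \eqref{eq:var} gives, for $i\geq1$,
\[
\tfrac12\|d_i\|^2\le(1+o(1))\,\frac\rho2\,\frac{1-x}{2-x}\le(1-\gamma+o(1))\log L .
\]

\noindent\textbf{(4) A null law.}
Give $s-1$ blocks a true jump $\Delta$, and form $g$ groups of $M$ blocks among the others. The remaining blocks have mean zero. A group is \emph{inactive} if its means are zero. It is \emph{active with phase} $U\in\mathbb Z/2MT\mathbb Z$ if its $j$th block has mean $f(t+U-jT)$. Call $U$ \emph{good} if $U\bmod T\in\ii0w$. A fraction $\pi$ of the phases is good.

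Let $\varpi:=1/(1+(g-1)\pi)$, and draw one of the following $g+1$ configurations:
\begin{itemize}
\item for each $i\le g$, with probability $\varpi\pi$, group $i$ alone is active, with a uniform good phase;
\item with probability $\varpi(1-\pi)$, all groups are active, with a common phase uniform among those that are not good.
\end{itemize}
Then add independent standard Gaussian noise to all blocks. Each group is active with probability $\varpi$, and its phase is then uniform. Hence each group is a stationary set.

\medskip\noindent\textbf{(5) False attributions.}
Condition on one group alone being active, with a given good phase, and take the vectors $d_i$ of Lemma~\ref{lem:relay}. Let $\PP\in\mathcal G$ have zero levels and a jump $\Delta$ on $I_0:=\ii1s$. If $M>1$, choose disjoint sets $I_1,\dots,I_{M-1}$ of $\lfloor(L-s)/M\rfloor=L^{1-o(1)}$ other blocks. By Step 3 and Lemma~\ref{lem:plant}, $\QQ(I_0\subseteq\hA)\to1$. This holds along every sequence of good phases, hence uniformly in the phase.

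Every component of the mixture $\QQ$ equals the conditional law under study, up to relabeling, signs and constants in $[-\Delta,\Delta]$. By Step 2, the block of the active group that carries $\Delta\step+d_0$ is therefore selected with conditional probability $1-o(1)$. So $\hA$ meets one of the $g$ groups with probability at least
\[
(1-o(1))\,g\varpi\pi=(1+\gamma+o(1))\,\alpha,
\]
which contradicts validity.
\end{proof}

\subsection{The threshold and its regimes}

The two theorems match. Given $\gamma>0$, formula \eqref{eq:var} and the compactness of the range of $A/(A+B)$ provide a finite set of pairs $(x,\lambda)$, one of which makes the maximum in \eqref{eq:suff} at most $(1+\gamma)\rho^\star$. Thus APT succeeds when $\rho\ge(1+\gamma)^2\rho^\star$, and no valid procedure succeeds when $\rho\le(1-\gamma)\rho^\star$. The best $x$ depends on $A/B$, but not on $\Delta$ or $\sigma$. The default $x=1/2$, with $\lambda^2\le4/3$, loses at most a factor $2$ in every regime, since $\max\{4B,4A\}\le2\rho^\star$.

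\begin{remark}[When serial dependence is free]
If the noise is known to be independent and Gaussian, Bonferroni-corrected $z$-tests succeed as soon as
\[
\rho\ge2\Bigl(\sqrt{2\log(2L/\alpha)}+\sqrt{2\log(s/\beta)}\Bigr)^2=2A+o(A+B).
\]
When $B=o(A)$ this is optimal, by Step 1 of the last proof, which uses only independent nulls. In that case $\rho^\star\sim2A$, and in all cases $\rho^\star\ge2A+B$. Protection against all stationary processes is therefore free to first order if and only if $B=o(A)$.
\end{remark}

\begin{remark}[Changes of dependence between unchanged blocks]
Let $g=L$ and $s=o(L)$. A valid procedure is also valid for $g=L-s+1$, so the threshold is
\[
(8+o(1))\,\frac L\alpha\log\frac s\beta .
\]
With independent Gaussian observations, the Bonferroni tests above tolerate changes of dependence between blocks and keep a threshold logarithmic in $L$. Under stationarity, the same tolerance makes it linear in $L$.
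\end{remark}

\begin{remark}[Mixing at an unknown rate does not help]
Restart a stationary process from an independent copy with probability $\epsilon$ at each step. The result is stationary and geometrically mixing, and its law on $W$ moves by at most $2N\epsilon$ in total variation. Doing this for each group and letting $\epsilon\to0$ shows that Theorem~\ref{thm:lower} persists if validity is required only for geometrically mixing groups, with no bound on the rate.
\end{remark}

\subsection{Exact recovery for ergodic regimes}

We finally remove all quantitative conditions on the noise and include the detection step in the analysis. Let $X_t\in\mathbb R^d$, and let the blocks be a fixed family of coordinate subsets, block $1$ being the whole vector.

\begin{assumption}[Ergodic regimes]\label{as:erg}
There are $\kappa^\star\ge2$ segments, each of length at least $2N$, where $N=\lfloor\nu n\rfloor$ and $\kappa^\star,\nu$ are fixed. Segment $i$ has the law of a stretch of a stationary ergodic process $X^{(i)}$ that does not depend on $n$. Consecutive processes have different laws. Let $\cA_i^\star$ be the set of blocks whose laws, as processes, differ under $X^{(i)}$ and $X^{(i+1)}$. Every other block is stationary on the union of segments $i$ and $i+1$.
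\end{assumption}

Apart from its last sentence and the known spacing $\nu$, this is the model of \cite{KR16}. Segments may depend on each other arbitrarily, and a change need not affect the marginals of any given order. To see all such changes, let $\psi_j$ be the feature map of the unit-bandwidth Gaussian kernel on $j$ consecutive values of a block. In the direct sum of the feature spaces, use
\[
Y^\ell_t:=\bigl(2^{-j}\psi_j(Z^\ell_t,\dots,Z^\ell_{t+j-1})\bigr)_{j\ge1},
\]
where components with $j>\lceil\log_2n\rceil$ or $t+j-1>n$ are set to zero.

Take $\delta=\lceil\sqrt n\rceil$, $\alpha_1=n^{-1/4}$, $K=\lfloor H/2\rfloor$ and $\lambda=2$. As in \cite{KR12}, the detector returns an ordered list. It repeatedly maximizes $G_1$ over the times in $\ii h{n-h}$ at distance more than $2h$ from its previous choices. Let $\hat\tau_1<\dots<\hat\tau_{\kappa^\star-1}$ be the first $\kappa^\star-1$ choices, sorted, and let $\hA_i$ be the output of APT at $\hat\tau_i$.

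\begin{theorem}\label{thm:ergodic}
Under Assumption~\ref{as:erg}, $\PP(\hA_i=\cA_i^\star\text{ for all }i)\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The untruncated features of $X^{(i)}$ form a bounded stationary ergodic sequence. Since Gaussian kernels are characteristic, their mean changes from regime $i$ to regime $i+1$ exactly for the blocks of $\cA_i^\star$. Let $\varepsilon_t$ be $Y_t$ minus this mean. Truncation and the overlap with the next segment alter the partial sums of $\varepsilon_t$ within a segment by at most $1+2\sum_jj2^{-j}=5$.

Fix a block and a change-point, placed at $0$. Define $V_0=0$ and $V_t-V_{t-1}=\varepsilon_t$. By the ergodic theorem for Hilbert-valued sequences, applied forward and backward in time,
\[
\Xi_\eta:=\max_{|t|\le N}\bigl(\|V_t\|-\eta|t|\bigr)=O_\PP(1)\qquad\text{for every }\eta>0 .
\]
In the same way, the partial sums in every segment are uniformly $o_\PP(n)$. So the noise parts of the moving averages and of all our contrasts are $o_\PP(1)$, uniformly over the series. By Lemma~\ref{lem:shape}, uniformly in $|t|\le h$,
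\[
\|\xi(t)-\xi(0)\|\le\frac4h\bigl((\eta+o_\PP(1))|t|+\Xi_\eta\bigr).
\]
Suppose that the block has a jump $\theta\ne0$. Convexity and the triangle inequality give, for $a\in[0,1]$,
\[
(1-a)\bigl(\|\theta\|-2\|\xi(0)\|\bigr)\le G(0)-\|a\theta+\xi(0)\|\le(1-a)\|\theta\|.
\]
Take $a=a(t)$ and $\eta=\|\theta\|/10$. With probability tending to one,
\begin{equation}\label{eq:tent}
\tfrac12\|\theta\||t|-4\Xi_\eta\le h\bigl(G(0)-G(t)\bigr)\le3\|\theta\||t|+4\Xi_\eta\qquad(|t|\le h).
\end{equation}

\emph{Detection.} Up to a uniform $o_\PP(1)$ error, $G_1$ is a sum of bumps of radius $h$ and fixed positive heights, centered at the change-points $\tau_i^\star$. These are at least $4h$ apart. With probability tending to one, each of the first $\kappa^\star-1$ choices falls in a new bump. Its exclusion zone covers that bump and contains no other change-point. Hence $G_1(\hat\tau_i)\ge G_1(\tau_i^\star)$, and \eqref{eq:tent} gives $\hat\tau_i-\tau_i^\star=O_\PP(1)$. Assumption~\ref{as:loc} thus holds with $\alpha_0\to0$.

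\emph{Attribution.} The following holds uniformly in $|t|\le2\delta$. For a block of $\cA_i^\star$, the statistics $G(t)$ and $D^\pm(t)$ converge to $\|\theta\|$, so $S(t)=G(t)$ with probability tending to one. Also $G(u)=o_\PP(1)$ uniformly over $h<|u|\le N-h$. By \eqref{eq:tent}, only $O_\PP(\delta)$ times $u$ satisfy $G(u)\ge G(t)$. Hence $p(t)=O_\PP(n^{-1/2})=o_\PP(\alpha_1)$. The blocks outside $\cA_i^\star$ have peaks $o_\PP(1)$. So $\PP(\cA_i^\star\subseteq\hA_i)\to1$. Finally, the features of each block outside $\cA_i^\star$ are stationary on $W$ for large $n$. Theorem~\ref{thm:level}, applied to the features, gives $\PP(\hA_i\not\subseteq\cA_i^\star)\le\alpha_0+L\alpha_1\to0$.
\end{proof}

\begin{remark}[Complete explanation of a change]
The blocks may be all $2^d-1$ nonempty subsets of coordinates. A pure change of dependence then appears as a selected subset none of whose proper subsets is selected. The theorem does not contradict \cite{Ryabko}, because a change is known to exist and the unaffected blocks run through it. If $\kappa^\star$ is unknown, APT can be run at every entry of the list. It is correct at the entries that estimate the true change-points, and no claim is made about the later ones.
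\end{remark}

\section{Conclusion}\label{sec:conclusion}

Attributing a located change to many blocks requires neither independence nor mixing. The aligned-peak test controls the FWER in finite samples under stationarity, recovers the changed blocks consistently under ergodicity, and attains the sharp threshold $A+B+\sqrt{A^2+B^2}$ under sub-Gaussian noise. The term $A$ is the usual cost of searching among $L$ blocks. The term $B$ is the cost of dating each jump precisely enough to exclude a coincidence. They interact because stationary blocks can take turns while hiding among the others.

Three questions remain open. Our constant is exact as $\alpha,\beta\to0$, and we do not know it at a fixed level outside the regime $B=o(A)$. We used a symmetric window, whereas one long adjacent segment should allow more shifts. Finally, the optimal number of shifts depends on $s$, and we do not know whether the factor of at most $2$ lost by the default choice can be avoided when both $s$ and $\sigma$ are unknown.

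\appendix
\section{Proofs of the Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
\begin{proof}
Let $V$ be a sequence of partial sums of $Y$. Then
\[
\frac{h(h+1)}2\,C(t)=\sum_{k=1}^h(V_{t+k}-2V_t+V_{t-k})=\sum_{|k|\le h}V_{t+k}-(2h+1)V_t ,
\]
and differencing gives point 1.

For a noiseless step, $C(0)=\theta$, and $Y_t-\overline Y_t=\theta(h+1-t)/(2h+1)$ for $1\le t\le h$. Summing gives the formula for $a(t)$ when $0\le t\le h$. Negative $t$ are symmetric, and for $|t|\ge h$ the contrast involves one regime only. This proves point 2.

In point 3, the coefficient vector is $\omega-\overline\omega$, where $\omega$ has $k$ entries $\pm1$ and $\overline\omega$ is its moving average. Averaging contracts the Euclidean norm, so $\|\overline\omega\|\le\sqrt k$. The triangle inequality also gives $\|\overline\omega\|\le k/\sqrt{2h+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}
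\begin{proof}
We use dyadic chaining, started at a fine level $j_0$. Partition the square into $4^j$ subsquares of side $k2^{-j}$, nested as $j$ grows. Choose a point of $I$ in each subsquare that meets $I$, and let $\pi_j(i)$ be the point chosen in the subsquare containing $i$. Then $\pi_j(i)=i$ for large $j$. At level $j$ there are at most $4^{j+1}$ differences $\omega_{\pi_{j+1}(i)}-\omega_{\pi_j(i)}$, each of norm at most $\sqrt{2\Gamma v}\,2^{-j/2}$.

Apply Assumption~\ref{as:noise} with deviation $r$ to the vectors $\omega_{\pi_{j_0}(i)}$, and with deviation $r+2\sqrt j$ to the differences at each level $j\ge j_0$. Outside an event of probability $\bigl(4^{j_0}+\sum_{j\ge0}4^{j+1}e^{-2j}\bigr)e^{-r^2/2}$,
\[
\frac{\max_i\|\varepsilon(\omega_i)\|}{\sqrt v}\le b+r+\sqrt{2\Gamma}\sum_{j\ge j_0}2^{-j/2}(b+r+2\sqrt j)\le(1+\eta/2)\,r+b+1,
\]
provided $j_0$ is large enough in terms of $\eta,\Gamma,b$. The lemma follows because $(1+\eta/2)^{-2}>1-\eta$.
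\end{proof}

\subsection{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
\begin{proof}
Let $c_0:=0$ in case (i) and $c_0:=\Delta(N-T)/(2N-T)$ in case (ii). Define
\[
f_0(t):=\begin{cases}c_0&t\le-N,\\0&-N<t\le0,\\\Delta/2&0<t\le w,\\\Delta&w<t\le N+w,\\\Delta-c_0&t>N+w.\end{cases}
\]
Set $f:=f_0-\Delta/2$ on $\ii{-N+1}{MT-N}$, and extend it by $f(t+MT)=-f(t)$. The identity $f=f_0-\Delta/2$ then holds on $\ii{-N+1}{N+w}$ in case (i), and on $\ii{N+w+1-MT}{MT-N}$ in case (ii).

Let $u:=U\bmod T\in\ii0w$. Up to signs, the $M$ vectors are $(f(t+u+iT))_{t\in W}$, where $i$ runs over representatives of the residues modulo $M$ with $|i|\le M/2$. All these arguments lie in the range where $f=f_0-\Delta/2$; in case (ii) this uses $MT\ge4N+2w$.

For $i=0$, the difference $f_0(t+u)-\Delta\step$ equals $\pm\Delta/2$ at $w$ points of $W$ and vanishes elsewhere. This gives $d_0$.

For $i\ge1$, all arguments exceed $T-N$, and we subtract the constant $\Delta-c_0$ from $f_0$. For $i\le-1$, all arguments are at most $N+w-T$, and we subtract $c_0$. In both situations the squared norm of what remains is at most
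\[
(N-T)(\Delta-c_0)^2+Nc_0^2+w\Delta^2=\Delta^2\Bigl(\frac{N(N-T)}{2N-T}+w\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}\label{app:plant}
\begin{proof}
Let $\widetilde Z^\ell$ be block $\ell$ minus its mean under $\PP$. The likelihood ratio $\Lambda=d\QQ/d\PP$ is the product of the factors
\[
\Lambda_i=\frac1{|I_i|}\sum_{\ell\in I_i}\exp\bigl(\langle d_i,\widetilde Z^\ell\rangle-\tfrac12\|d_i\|^2\bigr).
\]
Work under $\QQ$, conditionally on the chosen blocks. The other blocks contribute to $\Lambda_i$ a nonnegative term of mean at most one, which is $O_\QQ(1)$. The chosen block contributes
\[
|I_i|^{-1}\exp\bigl(\tfrac12\|d_i\|^2+O_\QQ(\|d_i\|)\bigr),
\]
which is $o_\QQ(1)$ for $i\ge1$ and $o_\QQ(1/\beta)$ for $i=0$. Since $M$ is fixed and $\beta\to0$, we get $\beta\Lambda\to0$ in $\QQ$-probability. For every $\epsilon>0$,
\[
\QQ(F)\le\QQ(\beta\Lambda>\epsilon)+\frac\epsilon\beta\,\PP(F)\le o(1)+\epsilon.\qedhere
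\]
\end{proof}

\end{document}
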